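# Flattening the Manifoldron: A Superpolynomial Depth Separation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manifoldron, like every piecewise linear model, can be converted into a ReLU network that reproduces its output exactly outside a set of measure $\delta$. With two hidden layers, the width of this network does not depend on $\delta$. We ask what the conversion costs with one hidden layer, and prove a dichotomy: for every piecewise linear function, the required width either stays bounded or grows faster than every power of $1/\delta$. The second case occurs precisely when the function has a corner, in the sense that its jump across some hyperplane changes along that hyperplane. It includes $\max\{0,x_1,x_2\}$ and the indicator of a triangle, and the same lower bound holds for curved decision boundaries. The weights are unrestricted. Thus one and two hidden layers are superpolynomially separated for a fixed target with only two inputs.

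## I. Introduction

A ReLU network and the Manifoldron of Wang *et al.* [1] both predict by partitioning the sample space into polytopes. Proposition 2 of [1] makes the link precise: a Manifoldron with $K$ simplices in dimension $D$ coincides, outside a set of measure $\delta$, with a network of depth $D+1$ and width $\mathcal O[D(D+1)(2^D-1)K]$. This notion of agreement is the *quasi-equivalence* of Fan, Lai and Wang [2], who introduced it to find out whether depth and width can replace each other. The extreme form of their question is whether a single hidden layer can do the job at a reasonable width.

Three obstacles stand in the way of a lower bound. (i) The network may be arbitrarily large on the exceptional set, so no norm of the error is controlled. (ii) In fixed dimension, polynomial width suffices for $L_2$ approximation of such targets [10], so the proof must exploit exact equality. (iii) The hyperplanes of different neurons can cancel inside a Kakeya-type set. One hidden layer really can reproduce a corner up to any $\delta>0$ (Section VII), so the obstruction is not visible at any single scale.

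**Main contributions.** (i) We classify the piecewise linear functions that one hidden layer can reproduce with polynomial width. They are exactly those for which bounded width is enough. (ii) We extend the lower bound to curved decision boundaries. (iii) We prove the underlying geometric fact: a finite system of point charges that cancels on almost all strips must occupy a nearly one-dimensional set, whatever the sizes of the charges.

## II. Related Work

Our result and its proof come from two different areas.

**Depth separation.** Mukherjee and Basu [3] showed that one hidden layer cannot compute $\max\{0,x_1,x_2\}$ everywhere. Brunck *et al.* [4] showed that two hidden layers compute every continuous piecewise linear function. Superpolynomial separations in approximation let the dimension grow [5], [6] or the depth grow [7]. For fixed targets in fixed dimension, the known lower bounds are polynomial in the inverse accuracy [8], [9]. The closest work is that of Safran, Reichman and Valiant [9], who prove such a bound for the maximum in $L_2$ under a bound on the weights. We know of no earlier superpolynomial lower bound for quasi-equivalence.

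**Projections of fractal sets.** The cancellations that we must exclude resemble the Venetian blinds of Davies [11] and Falconer [12]. Our Lemma 8 is in the spirit of the projection theorems of Orponen [13] and Wu [14] for regular sets. The examples of Orponen and Ren [15] explain why it requires regularity within a bounded range of scales. Its proof adapts the pigeonholing in point-line phase space of Cohen, Pohoata and Zakharov [16] and the commutator idea of Einsiedler and Katok [17]. Our last step is Córdoba's $L_2$ argument [18]. We assume none of these results. We use only standard entropy inequalities, Vitali's covering lemma and Frostman's lemma [19].

## III. Link Between the Manifoldron and a Shallow Network

### A. The Width Dichotomy

Let $\Omega=[-1,1]^D$, let $\mathfrak m$ be Lebesgue measure, and let $\sigma(x)=\max\{0,x\}$.

**Definition 1.** For $g:\Omega\to\mathbb R$, let $W_g(\delta)$ be the least $W$ for which some network $\mathbf N=c+\sum_{i=1}^W c_i\sigma(\ell_i)$, with $\ell_i$ affine, satisfies $\mathfrak m(\{g\ne\mathbf N\})<\delta$. It is infinite if there is no such network.

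We call $g$ *piecewise linear* if it is affine on each cell of a finite hyperplane arrangement. Continuity is not required. We call $g$ *corner-free* if it is almost everywhere a finite sum of terms $f\cdot\mathbf 1_{\{\ell>0\}}$ with $f,\ell$ affine.

**Theorem 1.**

1. If $g$ is corner-free, then $W_g$ is bounded.
2. If $g$ is piecewise linear and not corner-free, then
$$\lim_{\delta\to0}\delta^{p}\,W_g(\delta)=\infty\qquad\text{for every }p>0. \tag{1}$$
3. Eq. (1) also holds for a binary classifier whose two classes are separated, near some interior point of $\Omega$, by a $C^3$ hypersurface with nonzero second fundamental form.

For a corner-free function, the difference between the affine pieces on the two sides of a hyperplane is the same all along that hyperplane. Hence (1) applies to $\max\{0,x_1,x_2\}$. It also applies to any Manifoldron classifier with a boundary facet whose hyperplane enters the interior of a class region.

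Two hidden layers behave very differently, by the clipping construction of [2], [9]. For a simplex $\{\ell_0,\dots,\ell_D\ge0\}$, put $u=\mu\sum_j\sigma(-\ell_j)$. For affine $f$, the function $\sigma(f-u)-\sigma(-f-u)$ equals $f$ on the simplex and vanishes in $\Omega$ outside an $\mathcal O(1/\mu)$-neighborhood of it. So width $\mathcal O(DK)$ handles $K$ simplices for every $\delta$.

### B. Reduction to the Sphere

Let $\mathbb V$ be a finite-dimensional real vector space. Sections IV–VI prove the following.

**Proposition 1.** Let $F_0:S^2\to\mathbb V$ be measurable, nonzero on a set of positive area, and zero outside the two polar caps of radius $\pi/8$. For each $\kappa>0$ there is $c_*>0$ such that every function
$$F(x)=\sum_{i=1}^W v_i\,\mathrm{sgn}(p_i\cdot x),\qquad v_i\in\mathbb V,\ p_i\in S^2, \tag{2}$$
differs from $F_0$ on a set of area at least $c_*W^{-\kappa}$.

*Proof of Theorem 1.* The function $(\sigma(\ell+\tau f)-\sigma(\ell))/\tau$ equals $f\cdot\mathbf 1_{\{\ell>0\}}$ wherever $|\ell|>\tau|f|$. This proves part 1.

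Let $\mathbb V$ be the space of affine functions, and let $\hat g(x)\in\mathbb V$ be the piece that $g$ follows near $x$. Then $\hat{\mathbf N}=v_0+\sum_i v_i\,\mathrm{sgn}\,\ell_i$, and $\{\hat g\neq\hat{\mathbf N}\}=\{g\ne\mathbf N\}$ up to a null set.

In the plane, central projection followed by odd extension turns such a sum into a function (2) with $W+1$ terms. An error of measure $\delta'$ on $[-\rho,\rho]^2$ becomes an error of area $\mathcal O(\delta'+1/\rho)$. It therefore suffices to produce a fixed target $F_0$ that is matched with $\mathcal O(W)$ terms up to a fixed power of $\delta$.

*Part 2.* If the jump of $\hat g$ were constant along each hyperplane of its arrangement, subtracting these jumps would show that $g$ is corner-free. So two adjacent facets in one hyperplane carry different jumps. Near a generic point of their common face, $\hat g$ is a function $\varphi$ of two transversal coordinates and is invariant under dilations. By Fubini's theorem, some transversal plane has error $\mathcal O(\delta)$ in a fixed square about the origin. Dilating by $\delta^{-1/3}$ gives error $\mathcal O(\delta^{1/3})$ on a square of side comparable to $\delta^{-1/3}$.

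Let $\mathbb Ru_1,\dots,\mathbb Ru_q$ be the lines on which $\varphi$ jumps, with unequal jumps on the two halves of $\mathbb Ru_1$. Choose $u_2,\dots,u_q$ on the same side of $\mathbb Ru_1$. Apply the finite differences $\Delta_{u_1}\cdots\Delta_{u_q}$ to both functions. This multiplies the error and the number of terms by at most $2^q$.

The new target has compact support, since far from the origin $\varphi$ is locally invariant along some $u_i$. It is nonzero, since it jumps across a segment of $\mathbb Ru_1$. For short $u_i$ its support projects into the polar cap, and Proposition 1 applies.

*Part 3.* By Fubini's theorem, choose a plane with error $\mathcal O(\delta)$ in which the boundary is $y=x^2+\mathcal O(|x|^3)$, in affine coordinates of bounded distortion. Substitute $x=\delta^{1/4}X$ and $y=\delta^{1/2}Y$. On $|X|,|Y|\le\delta^{-1/20}$, the network or its complement matches $\mathbf 1_{\{Y>X^2\}}$ up to measure $\mathcal O(\delta^{1/20})$.

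On the sphere, this target is supported in the double cone $x_2x_3>x_1^2$. A fixed linear map moves the cone into the polar caps, preserves the form (2), and distorts area by a bounded factor. ∎

## IV. Charges and Active Balls

We work on the unit sphere, or in the plane with a norm whose unit ball is a parallelogram. A *charge* $\nu$ is a finitely supported $\mathbb V$-valued measure. A set $S$ is *neutral* if $\nu(S)=0$.

Balls are open, $r(B)$ is the radius of $B$, and $sB$ is the concentric dilate. The *level* of $B$ is $-\log r(B)$. Logarithms have base 2, and $c,C$ are positive absolute constants that may change between occurrences.

For $1/2\le a\le1$, the *content* $\mathcal H^a(E)$ is the infimum of $\sum r(Q)^a$ over covers of $E$ by balls $Q$. If $E$ lies in a ball of radius $R$, then $\mathcal H^a(E)/R^a$ is nonincreasing in $a$. Frostman's lemma says that a Borel set $E$ of positive content carries a probability measure with $\lambda(Q)\le Cr(Q)^a/\mathcal H^a(E)$ for all balls $Q$. Vitali's lemma selects, from balls of bounded radius, disjoint ones whose fivefold dilates cover them all.

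### A. Locating the Charge

**Definition 2.** Fix a small absolute constant $c_0$. A ball $B$ is *quiet* if it has a *witness*: a set $E\subset\overline B$ with $\mathcal H^1(E)\le c_0r(B)$ such that every $S\subset B$ with $\partial S\cap E=\emptyset$ is neutral. A ball of integer level that is not quiet is *active*. We write $U_l$ for the union of all active balls of level at least $l$.

Every active ball meets the support of $\nu$, and the support lies in every $U_l$.

**Lemma 1.** If $\partial S\cap U_l=\emptyset$ and $S$ meets no active ball of level $l$, then $S$ is neutral.

*Proof.* For each $i\ge l$, take a maximal $2^{-i}/100$-separated net. Fix a witness for each quiet ball of level $i$ centered on this net. Around each net point choose a ball of radius between $2^{-i}/100$ and $2^{-i}/50$ whose boundary avoids the witnesses of levels $i$ and $i-1$. This is possible because boundedly many witnesses are nearby and $c_0$ is small.

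Removing earlier balls from later ones gives a partition $\mathcal P_i$. Let $S_i$ be the union of its cells that meet $S$. Then $\nu(S_i)=\nu(S)$ for large $i$.

The symmetric difference of $S_i$ and $S_{i+1}$ consists of sets $P\cap P'$ with $P\in\mathcal P_i$ and $P'\in\mathcal P_{i+1}$, exactly one of which meets $S$. The level-$i$ ball at the net point of $P$ contains $P\cup P'$. It therefore meets $\partial S$, so it is quiet. Its witness avoids $\partial(P\cap P')$, so $P\cap P'$ is neutral. Hence $\nu(S)=\nu(S_l)$.

Finally, the level-$l$ ball at the net point of each cell of $S_l$ meets $S$, so it is quiet. Thus these cells are neutral too. ∎

**Lemma 2.** Let $B$ be active for a metric $d$. Let $d'$ be another of our metrics, with $d\le r(B)2^ld'$, and mark its objects by primes. Then either a $d'$-active ball of level $l$ meets $B$, or $\mathcal H^1(U'_l\cap\overline B)>c_0r(B)$. In both cases,
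$$\mathcal H'^{\,1}(U_l'\cap3B)\ge c2^{-l}.$$

*Proof.* If both alternatives failed, Lemma 1 for $d'$ would make $U'_l\cap\overline B$ a witness for $B$. The last claim follows because a $d'$-ball of radius $s$ lies in a $d$-ball of radius $r(B)2^ls$. ∎

**Lemma 3.** Let $a\le b\le1$, $\kappa\le1$ and $s\le R$. Suppose $\mathcal H^b(E_0)\le R^b$, and $E_0$ is covered by balls $Y$ of radius at most $s$ with $\mathcal H^1(E\cap3Y)\ge\kappa r(Y)$. Then
$$\frac{\mathcal H^a(E)}{R^a}\ge c\min\{1,\kappa(R/s)^{b-a}\}\,\frac{\mathcal H^b(E_0)}{R^b}.$$

*Proof.* Cover $E$ by balls $Q$, which we may assume have radius at most $R$. If $3Y$ meets some $Q$ with $r(Q)\ge r(Y)$, then $Y\subset5Q$. For any other $Y$, the balls $Q$ meeting $3Y$ lie in $5Y$, have radius at most $s$, and satisfy $\sum r(Q)^b\ge\kappa r(Y)^b$. Vitali's lemma applied to these balls $5Y$ gives
$$\mathcal H^b(E_0)\le C\sum r(Q)^b+C\kappa^{-1}\sum_{r(Q)\le s}r(Q)^b.$$
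Bound $r(Q)^{b-a}$ by $R^{b-a}$ in the first sum and by $s^{b-a}$ in the second. ∎

### B. Moves and Trees

**Definition 3.** A ball $B$ of level $l$ is *$(\beta,\varepsilon,k)$-rich* if, for some integer $m\ge0$,
$$\mathcal H^{1-\varepsilon}(U_{l+k}\cap2^mB)\ge2^{-\beta k-\varepsilon(m+k)}\,r(2^mB)^{1-\varepsilon}.$$
We fix such an $m$ and call $r(2^mB)$ the *reach*.

A *move* from $B$ with *exponent* $a$, *radius* $R\ge r(B)$, *advance* $k\ge1$ and *cost* $w\ge0$ is a probability measure $\lambda$ on $U_{l+k}\cap(R/r(B))B$ such that $\lambda(Q)\le2^w(r(Q)/R)^a$ for all balls $Q$. The *offspring* of $B$ are the active balls of level at least $l+k$ that meet $(R/r(B))B$.

**Lemma 4.** Let $\varepsilon\le1/2$ and $k\ge C/\varepsilon$. A $(\beta,\varepsilon^2,k)$-rich ball of reach $\rho$ has a move with exponent $1-\varepsilon$, radius $8\rho$, advance $k'=k+\lfloor\varepsilon(m+k)/2\rfloor$ and cost at most $\beta k+3\varepsilon k'$.

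*Proof.* By Lemma 2 with $d'=d$, each active ball $Y$ of level at least $l+k$ satisfies $\mathcal H^1(U_{l+k'}\cap3Y)\ge c2^{k-k'}r(Y)$. Apply Lemma 3 with $a=1-\varepsilon$, $b=1-\varepsilon^2$ and $R/s=2^{m+k}$. The minimum there is at least $c$. Now use Frostman's lemma and $\varepsilon^2(m+k)\le2\varepsilon k'$. ∎

A move may reach far outside its ball, so we need a way to arrange successive moves into nested balls. Fix an exponent $a$. Declare some active balls *terminal*, including all those of level at least some $N$. Give each nonterminal descendant of a starting ball a move and a number $v\ge0$, with $v=0$ unless stated otherwise.

The *tree* of $B$ has balls as nodes and is defined recursively. Its root contains $B$, which we call the *source* of the root.

- If $B$ is terminal, the tree is the leaf $3B$, with cost $C$.
- Suppose the tree of some offspring has a root $A'$ with $r(A')\ge2^{-v}R$. Make $A'$ the only child of a new root. The new root is $3A'$ if $r(A')\ge R$, and $(3R/r(B))B$ otherwise. It is called *skipped* and has cost $v+C$.
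- Otherwise, select disjoint offspring roots $A'$ such that the balls $5A'$ cover all offspring. Assign each point of their union to one such $5A'$ containing it. Make these roots the children of $(3R/r(B))B$, with probabilities equal to the assigned $\lambda$-masses. The new root is called *kept* and has cost $w+C$.

The children of a node are disjoint, lie inside it, and have at most a third of its radius. Following the probabilities $p(A'|A)$ gives a random *chain* from the root to a leaf. Writing $w(A)$ for the cost of $A$, define the *slack* of a step $A\to A'$ as
$$w(A)+a\log\frac{r(A')}{r(A)}-\log p(A'|A). \tag{3}$$

We may also start from a probability measure on a union of active balls with $\lambda(Q)\le2^wr(Q)^a$. If one of these balls has a root of radius at least 1, we use its tree. Otherwise we join their trees, as in the kept case, under a formal root of radius 1 and cost $w+C$. A formal root need not contain its children.

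**Lemma 5.** All slacks are nonnegative. Let $r_0$ be the root radius and let $Z$ be a random point of the final leaf. Let $E$ lie in a ball of radius $r$, with $\mathbb P(Z\in E\mid A)\le C(r/r(A))^a$ for every leaf $A$.

Suppose that on an event $\mathcal E$ the chain has at most $q$ nodes. Suppose also that, on $\mathcal E$, the cost of its nodes of radius greater than $r$, minus the slack between these nodes, is at most $\Lambda$, where $\Lambda\ge0$. Then
$$\mathbb P(\mathcal E,\ Z\in E)\le Cq\,2^\Lambda(r/r_0)^a.$$

*Proof.* For any ball $Q$, the children of $A$ that meet $Q$ and have radius at most $r(Q)$ have total probability at most $2^{w(A)}(r(Q)/r(A))^a$. For a kept node or a formal root, this probability is at most $\lambda(7Q)$. For a skipped node, use $r(A')\ge2^{-v}r(A)/3$. Taking $Q=A'$ shows that slacks are nonnegative.

We may assume $r<r_0$. Sum over the last node $A$ of radius greater than $r$. Each such node contributes at most
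$$\mathbb P(A)2^{w(A)}(r/r(A))^a\le2^\Lambda(r/r_0)^a.$$
Nodes of one generation are disjoint, so at most $C$ of them have radius greater than $r$ and meet $E$. ∎

## V. Growth of the Active Set

We now use the plane with coordinates $(t,y)$ and the maximum norm.

**Definition 4.** The unit ball is *$M$-accurate* if the strip between $y=\theta t+u$ and $y=\theta t+u'$ is neutral for all $(\theta,u,u')\in[-1,1]\times[-M,M]^2$ outside a set of measure $1/M$. For other balls, translate and rescale first.

For $0\le\theta\le1/2$ and $J\ge1$, a *$\theta$-ball* is a ball in the coordinates $(t,2^J(y-\theta t))$. The corresponding metric lies between 1 and $2^{J+1}$ times the maximum metric.

Accuracy is inherited in the following sense. Fix $J$, $M$, and a bounded range of centers and levels. If the unit ball is sufficiently accurate, then all balls and $\theta$-balls in that range are $M$-accurate in their own coordinates. Indeed, their strips are among those tested for the unit ball, and the change of parameters has bounded distortion.

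**Proposition 2.** For every $\beta\in(0,1]$, the following statement holds.

**G($\beta$):** For every small $\varepsilon>0$, there are arbitrarily large $k$, each with some $M$, such that for every charge, every active $M$-accurate ball is $(\beta,\varepsilon,k)$-rich.

*Proof sketch:* Neutral strips prevent the active set from lying in one column (Lemma 6). Together with G($\beta$), this gives moves that branch in $t$ (Lemma 7). We run these moves in about $2^J$ thin tubes of different slopes. The resulting sets overlap very little (Lemma 8), so their union is larger than G($\beta$) predicts (Lemma 9).

### A. Branching

**Lemma 6.** For each small $\varepsilon$ and all sufficiently large $k$, there is $M$ with the following property. If the unit ball $B$ is active, $M$-accurate and not $(0,\varepsilon,k)$-rich, then $MB$ contains two active balls of level $k$ whose centers differ in $t$ by more than $100\cdot2^{-k}$.

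*Proof.* We have $\mathcal H^1(U_k\cap2^mB)\le2^{m-\varepsilon(m+k)}$ for all $m$. Consider the lines $y=\theta t+u$ with $|\theta|\le1$ and $|u|\le10$. A ball of radius $r$ in the $m$-th dyadic annulus meets a set of these lines of measure $\mathcal O(2^{-m}r)$. So the lines meeting $U_k$ have measure at most $C\sum_m2^{-\varepsilon(m+k)}$, which is small for large $k$.

Call the active balls of level $k$ *cores*. By Lemma 3, the 12-neighborhood of the cores in the $m$-th annulus has content at most $C2^{k+m-\varepsilon m}$. So for large $M$ and all but a small set of $\theta$, every core meeting the strip $|y-\theta t|\le10$ lies in $MB$.

By accuracy, we can fix such a $\theta$ and a compact set $\Gamma\subset[-10,10]$ of nearly full measure with two properties: the lines with $u\in\Gamma$ avoid $U_k$, and the strips between them are neutral.

Suppose the conclusion fails. Consider each bounded gap $I$ of $\Gamma$ whose strip meets a core. Then $|I|\ge2^{-k}$, and all cores meeting this strip lie both in the strip and in one ball $Q_I$ of radius $C|I|$. The set $E=\overline B\cap(U_k\cup\bigcup_IQ_I)$ has content at most $c_0$.

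If $S\subset B$ and $\partial S\cap E=\emptyset$, each $Q_I$ is contained in $S$ or disjoint from it. Let $S'$ be the union of the strips with $Q_I\subset S$. Lemma 1 applies to $S\setminus S'$ and $S'\setminus S$, so $\nu(S)=\nu(S')=0$. Thus $E$ is a witness for $B$, a contradiction. ∎

**Lemma 7.** Assume G($\beta$). For every small $\varepsilon$, there are $k_1\ge C/\varepsilon$ and $M$ such that every active $M$-accurate ball $B$ satisfies one of the following.

1. It is $(0,\varepsilon^2,k)$-rich for some $k\in[C/\varepsilon,k_1]$.
2. It has a *fork*. This is a move with exponent $1-\varepsilon$, advance $k_1$ and cost $(\beta+\varepsilon)k_1$, which is the average of two probability measures separated in $t$ by at least $100\cdot2^{-v}R$. The numbers $v$ and $\log(R/r(B))$ do not depend on $B$ and are at most $\varepsilon k_1$.

*Proof.* Let $B$ be the unit ball and suppose alternative 1 fails. Lemma 6, with tolerance $\varepsilon^2$, gives two separated active balls $Y_1,Y_2\subset M_2B$ of some fixed level $k_2\ge C/\varepsilon$. Put $\zeta=\varepsilon^6$, and apply G($\beta$) with tolerance $\zeta^2$ and some $k_0\ge C/\zeta$. Take $k_1$ much larger than these constants, and set
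$$k_3=\lceil\varepsilon^2k_1\rceil,\qquad\rho=2^{-\varepsilon^4k_1/2}.$$

Each $Y_i$ meets an active ball $Y_i'$ of level $k_3$. Otherwise Lemma 2 would give $\mathcal H^1(U_{k_3}\cap\overline{Y_i})>c_02^{-k_2}$, making $B$ $(0,\varepsilon^2,k_3)$-rich.

Start from $Y_i'$, declare levels at least $k_1$ terminal, and use the moves supplied by G($\beta$) and Lemma 4. As long as all reaches are below $\rho$, the descendants stay within $Ck_1\rho$ of $Y'_i$, so the nonterminal ones inherit the required accuracy.

Suppose some nonterminal descendant is the first in its line to have reach at least $\rho$. Let $2^mB$, with $m\ge0$ minimal, contain the ball witnessing its richness. Then
$$\frac{\mathcal H^{1-\zeta^2}(U_{k_3}\cap2^mB)}{2^{m(1-\zeta^2)}}\ge\frac{\rho}{CM_2}\,2^{-2k_0-\zeta^2(m+k_1)}\ge2^{-\varepsilon^2(m+k_3)}.$$
This is alternative 1. Hence all reaches are below $\rho$.

Every chain now has at most $\zeta k_1$ nodes, total advance at most $(1+\zeta)k_1$, and total cost at most $(\beta+C\zeta)k_1$. The root radius lies between $2^{-k_3}$ and $8\rho\,3^{\zeta k_1}$, so the root lies in $2Y_i$. Choose $Z$ uniformly in the terminal ball. By Lemma 5, its law $\lambda_i$ satisfies
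$$\lambda_i(Q)\le Ck_12^{(\beta+C\zeta)k_1}\big(2^{k_3}r(Q)\big)^{1-\zeta}.$$
Therefore $(\lambda_1+\lambda_2)/2$ is a fork, with $R=2M_2$ and $v=k_2+\log(2R)$. ∎

### B. The Point Nearly Determines the Slope

We write $H$ for Shannon entropy and $I$ for mutual information.

**Lemma 8.** Let $0<\beta\le1$, let $\gamma=\beta/200$, and let $\eta>0$ be small. Take $L$ large, then $J$ large, and $n\ge J/(\beta\eta)$. Let $\theta\in2^{-J}\mathbb Z\cap[0,1/2]$ and $Z=(t,y)$ be random, with $Z$ bounded. Suppose there are events $\mathcal G_0,\dots,\mathcal G_n$ of average probability at least $1-2\eta$ with the following properties.

**(P)** Given $\theta$, the values that $Z$ takes on $\mathcal G_l$ inside any $\theta$-ball of level $l$ can be covered by $2^{(1-\beta/2)L}$ $\theta$-balls of level $l+L$.

**(F)** On an event containing $\mathcal G_l$, there is a countably valued random $\theta$-ball $A_l\ni Z$ of level at least $l+\gamma L$. Given $(\theta,A_l)$, the coordinate $t$ lies in any fixed interval of length $2^{-l-3\gamma L}$ with probability at most $1/2$.

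Then $H(\theta\mid\bar Z)\le C\eta J$, where $\bar Z$ is the dyadic square of side $2^{-n-J}$ containing $Z$.

*Proof.* Choose integers $i\in[2J,n]$ and $j\in[0,J)$ uniformly and independently. All conditioning below includes $(i,j)$, and $o(1)$ refers to $L\to\infty$.

Translate the dyadic grid in $t$ so that $A_i$ crosses a grid line of spacing $2^{-i}$ with probability $o(1)$. A random translation achieves this on average, and it changes $H(\theta|\bar Z)$ by at most $C$. Let $t_i$ and $\theta_j$ be $t$ and $\theta$ rounded down at spacings $2^{-i}$ and $2^{-j}$. Put
$$T=2^i(t-t_i),\quad\Phi=2^j(\theta-\theta_j),\quad V=2^{i+j}(y-\theta_jt),\quad V'=V-\Phi T.$$
With $\xi$ independent and uniform on $[0,2^L]$, define two observations,
$$O_{i,j}=(t_i,\theta_j,V+\xi),\qquad O'_{i,j}=(t_i,\theta_j,V'+\xi).$$
Let $h=\lceil4\gamma L\rceil$, and let $\bar T,\bar\Phi$ be $T,\Phi$ rounded down at spacing $2^{-3h}$.

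*Step 1: two approximate independences.* The quantity $2^{-i-j}V$ does not depend on $i$. A uniform variable on $[0,2s]$ is a uniform variable on $[0,s]$ plus an independent fair choice from $\{0,s\}$. So we may couple the noises such that $O_{i,j}$ is obtained from $O_{i+1,j}$ by independent randomization. Hence
$$I(\bar\Phi;O_{i+2L,j}\mid O_{i,j})=H(\bar\Phi\mid O_{i,j})-H(\bar\Phi\mid O_{i+2L,j}).$$
This telescopes in $i$, so its average is $\mathcal O(hL/J)\le2^{-2L}$.

Similarly, $2^{-i-j}V'+\theta_jt_i=y-\theta(t-t_i)$ does not depend on $j$. So $I(\bar T;O'_{i,j+2L}\mid O'_{i,j})$ telescopes in $j$ and obeys the same bound.

Let $\mathbb P_o$ and $\mathbb P'_o$ denote conditioning on $O_{i,j}=o$ and on $O'_{i,j}=o$. Since $|V-V'|\le1$, the laws of $(\theta,Z,O_{i,j})$ and $(\theta,Z,O'_{i,j})$ are within $2^{-L}$ in total variation. By Pinsker's and Markov's inequalities, with probability at least $1-\eta$ the value $o$ is *stable*. This means that the following hold up to total variation $\tau=C2^{-L}/\eta$:

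- Under $\mathbb P_o$, $\bar\Phi$ is independent of $O_{i+2L,j}$. The latter determines $\bar T$, and determines $V$ to within $2^{-L}$.
- Under $\mathbb P'_o$, $\bar T$ is independent of $O'_{i,j+2L}$. The latter determines $\bar\Phi$, and determines $V'$ to within $2^{-L}$.
- $(\theta,Z)$ has the same law under $\mathbb P_o$ and $\mathbb P'_o$.

*Step 2: a commutator.* Fix a stable $o$. Call a value of $\bar T$ or $\bar\Phi$ *heavy* if its $\mathbb P_o$-probability is at least $q=\eta2^{-3h}$. A pair $(s,\phi)$ of heavy values has probability at least $q^2/2$. Let $V_{s,\phi}$ be $V$ conditioned on this pair.

Write $X\approx X'$ if each distribution function is bounded by the other, up to a shift $\mathcal O(2^{-3h})$ and an additive error $\mathcal O(\tau/q^2)$. For heavy values, stability gives
$$V_{s,\phi}\approx V_{s,\phi'},\qquad V_{s,\phi}-s\phi\approx V_{s',\phi}-s'\phi.$$
Going around the four pairs yields
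$$V_{s,\phi}\approx V_{s,\phi}+(s-s')(\phi'-\phi).$$
If $|s-s'|$ and $|\phi-\phi'|$ are both at least $2^{-h}$, then $V_{s,\phi}$ gives probability $\mathcal O(\tau/q^2)$ to each interval of length $2^{-2h-1}$. It therefore gives each unit interval probability
$$\mathcal O(2^{2h}\tau/q^2)\le2^{-(1-\beta/4)L}. \tag{4}$$

Let $\mathcal A$ be the event that $o$ is stable, $\bar T$ and $\bar\Phi$ are heavy, and each is at distance at least $2^{-h}$ from another of its heavy values. Call a value of $\lfloor V\rfloor$ *light* if its $\mathbb P_o$-probability is at most $2^{-(1-\beta/3)L}$. At most $2^{(1-\beta/3)L}$ values are not light, so (4) gives
$$\mathbb P(\mathcal A)\le\mathbb P(\lfloor V\rfloor\text{ is light})+o(1).$$

*Step 3: light values are rare.* Put $l=i+j-J-L\in[0,n]$. We have
$$V=2^{i+j}\big(y-\theta t+(\theta-\theta_j)t_i\big)+\Phi T.$$
Thus $(\theta,o)$ confines $Z$ to boundedly many $\theta$-balls of level $l$. By (P), on $\mathcal G_l$ the value $\lfloor V\rfloor$ belongs to a list of size $C2^{(1-\beta/2)L}$ determined by $(\theta,o)$.

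If $\theta$ and $\lfloor V\rfloor$ were independent given $o$, then $\lfloor V\rfloor$ would be both light and listed with probability at most $C2^{-\beta L/6}$. On the other hand,
$$I(\theta;\lfloor V\rfloor\mid O_{i,j})\le I(\theta;O_{i+L,j}\mid O_{i,j})+C,$$
whose average is at most $CLJ/n+C$ by telescoping. By data processing for relative entropy, the true probability of being light and listed is at most $CJ/(\beta n)+o(1)$. Since $\mathcal G_l$ fails with probability $\mathcal O(\eta)$, we obtain $\mathbb P(\mathcal A)=\mathcal O(\eta)$.

*Step 4: $T$ is spread out, so $\Phi$ is not.* Let $\Xi$ be the set of $o$ for which some interval of length $4\cdot2^{-h}$ contains $T$ with $\mathbb P_o$-probability at least $1-\eta$.

When $A_i$ is defined and crosses no grid line, $(\theta,A_i)$ determines $t_i$, and determines $V$ up to $\mathcal O(1)$. So, outside probability $\mathcal O(\eta)$, the observation can be generated from $(\theta,A_i)$ and independent noise. By (F),
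$$(1-\eta)\mathbb P(\Xi)\le\tfrac12\mathbb P(\Xi)+\mathcal O(\eta),$$
and hence $\mathbb P(\Xi)=\mathcal O(\eta)$.

Outside $\Xi$, some heavy value of $\bar T$ is at distance at least $2^{-h}$ from the observed one. Since $\mathbb P(\mathcal A)=\mathcal O(\eta)$, with probability $1-\mathcal O(\eta)$ the value $\bar\Phi$ must be within $2^{-h}$ of its most likely value given $o$.

The pair $(\bar Z,\theta_j)$ also determines $t_i$, and determines $V$ up to $\mathcal O(1)$. So it can generate the observation outside probability $o(1)$. By Fano's inequality, the average of $H(\theta_{j+h}\mid\theta_j,\bar Z)$ is at most $C+C\eta h$. Finally, the chain rule gives
$$\sum_{j<J}H(\theta_{j+h}\mid\theta_j,\bar Z)\ge h\big(H(\theta\mid\bar Z)-h\big).$$
This proves the lemma. ∎

### C. Improving the Exponent

**Lemma 9.** G($\beta$) implies G($\beta-c\beta^4$).

*Proof.* Fix the desired tolerance $\varepsilon$. Apply Lemma 7 with tolerance $\zeta=c\varepsilon$, and put $a=1-\zeta$. Take $\eta=c\beta$ so small that Lemma 8 gives $H(\theta|\bar Z)\le\beta J/4$. Take $L$ much larger than $k_1/\gamma$, then $J$ large, and set
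$$n=J\lceil C/\beta^3\rceil,\qquad N=n+\lceil J/\beta\rceil,\qquad k=N+J.$$
Let the unit ball $B$ be active and sufficiently accurate. We show that it is $(\beta',\varepsilon,k)$-rich, where
$$\beta'=\beta(N+J/2)/k\le\beta-c\beta^4.$$

*Step 1: one tree for each slope.* Fix $\theta\in2^{-J}\mathbb Z\cap[0,1/2]$. By Lemma 2, the $\theta$-active balls of nonnegative level meeting $3B$ have a union of $\theta$-content at least $c$. Start from a Frostman measure on this union, and declare levels at least $N$ terminal. Give each other descendant a fork if it has one. Otherwise, Lemmas 7 and 4 give it a move whose cost is at most $3\zeta$ times its advance.

Put $m_1=\lceil8k/\varepsilon\rceil$. As long as all reaches are at most $2^{m_1}$, the descendants stay within distance $CN2^{m_1}$ of $B$, so the nonterminal ones inherit the required accuracy.

Suppose one of them is the first in its line to have reach $\rho>2^{m_1}$. By Lemma 2, every $\theta$-active ball $Y$ of nonnegative level satisfies $\mathcal H^1(U_k\cap3Y)\ge c2^{-k}r(Y)$. Apply Lemma 3 in the $\theta$-metric to the set witnessing richness, and return to the maximum norm at a loss of $2^{J+1}$. With $2^m$ a suitable constant multiple of $N\rho$, this gives
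$$\mathcal H^{1-\zeta^2}(U_k\cap2^mB)\ge2^{-4k-\zeta^2m}\,2^{m(1-\zeta^2)}.$$
Since $4k+\zeta^2m\le\varepsilon m$, the ball $B$ is $(0,\varepsilon,k)$-rich and we are done.

We may therefore assume that all reaches are at most $2^{m_1}$. Along a chain the advances then sum to at most $2N$, and there are $\mathcal O(\zeta N)$ nodes. Apart from $\beta k_1$ for each kept fork, the total cost is $\mathcal O(\zeta N)$.

The root radii lie between 1 and $2^{\mathcal O(N/\varepsilon)}$. Choose $m$ such that at least $c\varepsilon2^J/N$ slopes have root radius in $[2^m,2^{m+1})$, and let $\theta$ be uniform on these slopes. Follow its chain to a leaf $3Y$. By Lemma 2 and Frostman's lemma, we can choose $Z\in U_k\cap3Y$ so that
$$\mathbb P(Z\in Q\mid 3Y)\le C2^Jr(Q)/r(Y)$$
for all maximum-norm balls $Q$. In all cases $Z\in C2^mB$.

*Step 2: the gain of a chain.* The levels of the kept forks on a chain lie in $[-k_1,N]$ and are at least $k_1$ apart. Say that a kept fork of level $l$ *covers* $[l,l+k_1)$. Define the *gain* as the following measure on $[0,n]$: $\beta$ times length on the uncovered levels, plus the slack of each step placed at the level of its child.

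A maximum-norm ball $Q$ lies in a $\theta$-ball of radius $r=2^{J+1}r(Q)$. If $r\ge2^{-n}$, Lemma 5 applies with $\Lambda=\beta n+\mathcal O(\zeta N)$. If $r<2^{-n}$, the cost minus slack in Lemma 5 is at most $\beta N+\mathcal O(\zeta N)$ minus the total gain. Writing $\Delta=2^{\mathcal O(\zeta N)}(r(Q)/2^m)^a$, we get
$$\begin{aligned}
\mathbb P(Z\in Q\mid\theta)&\le2^{J+\beta n}\Delta\le2^{\beta N}\Delta&&(r\ge2^{-n}),\\
\mathbb P(Z\in Q\mid\theta)&\le2^{J+\beta N}\Delta&&(r<2^{-n}),\\
\mathbb P(Z\in Q,\ \text{total gain}\ge J\mid\theta)&\le2^{\beta N}\Delta&&(r<2^{-n}).
\end{aligned} \tag{5}$$

It suffices to find an event $\mathcal E$ of probability at least $\eta$ such that
$$\mathbb P(\mathcal E,\ Z\in Q)\le2^{\beta(N+J/2)}\Delta\qquad\text{for all }Q. \tag{6}$$
Indeed, summing (6) over any cover of $U_k\cap C2^mB$ gives the claimed richness. If the total gain is at least $J$ with probability at least $\eta$, this event works by (5). Assume otherwise.

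*Step 3: checking Lemma 8.* Let $\mathcal G_l$ be the event that the window $[l-\gamma L,\,l+L+\gamma L]$ lies in $[0,n]$ and has gain at most $\beta\gamma L/4$. When the total gain is below $J$, at most $8J/(\beta\gamma)+2L\le\eta n$ values of $l$ fail. So these events have average probability at least $1-2\eta$.

On $\mathcal G_l$, every subinterval of the window of length $\gamma L$ contains the level of a kept fork. Take kept forks $A$ and $A''$ with levels in $[l-\gamma L,l]$ and $[l+L,l+L+\gamma L]$. Summing (3) between them gives
$$-\log p(A''|A)\le(1-\beta)(1+2\gamma)L+\beta\gamma L/4\le(1-\beta+3\gamma)L.$$
The same bound holds for the first node of level at least $l+L$. So, for a given $A$, at most $2^{(1-\beta+3\gamma)L}$ such first nodes occur on $\mathcal G_l$. Nodes whose levels differ by less than 1 are disjoint, so only $\mathcal O(L)$ possible nodes $A$ meet a given $\theta$-ball of level $l$. This proves (P).

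Let $A_l$ be the first kept fork with level in $[l+\gamma L,l+2\gamma L]$, if there is one. Given $(\theta,A_l)$, the point $Z$ can be coupled to lie within $6\cdot2^{-v}R$ of a sample from the fork's measure. The two halves of that measure are $100\cdot2^{-v}R$ apart in $t$, and $2^{-v}R\ge2^{-l-3\gamma L}$. This proves (F).

*Step 4: conclusion.* By Lemma 8 and Markov's inequality, the event
$$\mathcal E=\{\mathbb P(\theta\mid\bar Z)\ge2^{-\beta J/2}\}$$
has probability at least $1/2$. If $r<2^{-n}$, then $Q$ meets at most four of the dyadic squares. So at most $4\cdot2^{\beta J/2}$ slopes contribute to $\mathbb P(\mathcal E,Z\in Q)$, and each has probability at most $CN2^{-J}/\varepsilon$. The first two lines of (5) now give (6). ∎

*Proof of Proposition 2.* Lemma 2 with $d'=d$ gives G(1). Iterating Lemma 9 drives $\beta$ to zero. ∎

## VI. From Growth to Width

*Proof of Proposition 1.* Put the charge $v_i$ at $p_i$ and $-v_i$ at $-p_i$. Then $F(x)=\nu(\{p:p\cdot x>0\})$ almost everywhere. Let $\delta$ be the area of $\{F\ne F_0\}$.

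Fix a small $\varepsilon$. Take $k\ge C/\varepsilon^3$ and $M$ from G($\varepsilon$) with tolerance $\varepsilon^2$. Then choose $\tau$ small, and $K$ and $l_1$ large. Starred constants may depend on $\varepsilon$ and $F_0$, but not on $F$.

Call an active ball $Y$ with center $p$ and level $l\ge l_1$ *faulty* if $\{F\ne F_0\}$ has area at least $2^{-l}/K$ in the band $|p\cdot x|\le K2^{-l}$.

**Claim.** If $Y$ is not faulty, it has a move with exponent $1-\varepsilon$, advance at least $1/\varepsilon$, and cost at most $C\varepsilon$ times its advance.

Suppose first that $\mathcal H^1(U_l)\ge\tau$. Lemmas 2 and 3 give $\mathcal H^{1-\varepsilon}(U_{l+\lfloor\varepsilon l\rfloor})\ge c\tau$. This yields a move of radius 4, advance $\lfloor\varepsilon l\rfloor$ and cost $\log(C/\tau)$, which suffices for large $l_1$.

Otherwise, choose a cap $\Gamma$ about $p$, of radius in $[1/2,1]$, whose boundary avoids $U_l$. Project $\nu|_\Gamma$ centrally to the tangent plane at $p$, taking the $y$-axis parallel to the equatorial plane. Mark the planar objects by primes. The two metrics are comparable near $\Gamma$.

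Every planar active ball $Y'$ of level $l'\ge l$ satisfies
$$\mathcal H^1(U_{l'}\cap3Y')\ge c2^{-l'}. \tag{7}$$
This is the proof of Lemma 2 at spherical level $l'+C$, with Lemma 1 applied to $S\cap\Gamma$ in place of $S$.

Let $k_4=\lceil C/\varepsilon\rceil$. If no planar active ball of level $l+k_4$ meets $Y$, then Lemma 2, (7) and Lemma 3 give $\mathcal H^1(U_{l+k_4}\cap2Y)\ge c2^{-l}$. This yields a move of advance $k_4$ and cost $C$.

If such a ball $Y'$ exists, we check that it is $M$-accurate. Each tested strip is the image of a lune $S$ between great circles $x^\perp$ and $x'^\perp$. The normals $x,x'$ lie in the band $|p\cdot x|\le CM2^{-l}$. Since the slopes are at most 1, they lie outside the polar caps, where $F_0=0$. For almost every strip,
$$\nu(S)=\pm\tfrac12\big(F(x)-F(x')\big).$$
As $Y$ is not faulty, this vanishes outside a set of strip parameters of measure $CM2^{k_4}/K$.

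By Lemma 1, $S\setminus\Gamma$ is neutral unless its sides meet $U_l$ or it meets an active ball of level $l$. It lies at distance between $1/2$ and $\pi/2$ from $p$, where a ball of radius $r$ blocks a set of slopes of measure $\mathcal O(r)$. By Lemma 3, the $CM2^{-l}$-neighborhood of the active balls of level $l$ has content at most $CM\tau$. So these exceptions have measure at most $CM^3\tau$. For large $K$ and small $\tau$, the ball $Y'$ is therefore $M$-accurate.

Thus $Y'$ is $(\varepsilon,\varepsilon^2,k)$-rich. By (7) and Lemma 3, this transfers to $Y$ at a loss of $2^{k_4+C}\le2^{\varepsilon k}$. Hence $Y$ is $(2\varepsilon,\varepsilon^2,k)$-rich, and Lemma 4 proves the claim.

**Descent.** We may assume that $\delta$ is less than half the area of $\{F_0\ne0\}$. Then $\mathcal H^1(U_{l_1})\ge c_*$. Otherwise no ball of level $l_1$ would be active, nearly all great circles would avoid $U_{l_1}$, and Lemma 1 would make $F$ vanish on nearly the whole sphere.

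Start from a Frostman measure on $U_{l_1}$ and use the moves of the claim. Declare a ball terminal if it is faulty or has level at least $N$. Choose $Z$ uniformly in the terminal ball. Let $\mu_l$ be its law restricted to the event that this ball has level $l$. On that event the total advance is at most $l$, so Lemma 5 gives
$$\mu_l(Q)\le C_*2^{C\varepsilon l}\,r(Q)^{1-\varepsilon}. \tag{8}$$

Each active ball contains one of the $2W$ points $\pm p_i$. So for small $\varepsilon$, the total mass of $\mu_l$ satisfies $\|\mu_l\|\le C_*W2^{-l/2}$. With $N=\lceil2\log W+C_*\rceil$, we obtain $\sum_{l<N}\|\mu_l\|\ge1/2$.

For $l<N$ the terminal balls are faulty. Hence the function
$$\psi(x)=2^l\mu_l\{z:|z\cdot x|\le2K2^{-l}\}$$
has integral at least $\|\mu_l\|/K$ over $\{F\ne F_0\}$. The bands belonging to $z$ and $z'$ meet in area at most $C_*4^{-l}/(2^{-l}+\mathrm{dist}(z,\pm z'))$. Summing (8) over dyadic distances gives $\int\psi^2\le C_*2^{C\varepsilon l}$.

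By the Cauchy–Schwarz inequality, $\|\mu_l\|\le C_*\sqrt\delta\,2^{C\varepsilon l}$. Summing over $l<N$ gives $\delta\ge c_*W^{-C\varepsilon}$. Since $C$ is absolute and $\varepsilon$ is arbitrarily small, the proposition follows. ∎

## VII. Discussion

### A. One Hidden Layer Can Draw a Corner

The lower bound does not come from an outright impossibility. We illustrate this for the wedge $g=\mathbf 1_{\{0<y<x\}}$ on $[-1,1]^2$, using a Venetian blind in the manner of [11], [12].

For affine functions $u,v$ of $x$, call $\mathbf 1_{\{y>u\}}-\mathbf 1_{\{y>u+v\}}$ a *band* of width $v$. Start with $u=0$ and $v=x$. Split each generation-$k$ band of width $2^{-k}(x+s/n)$ into two consecutive bands of widths $2^{-k-1}(x+(s\pm1)/n)$. The integer $s$ performs a simple random walk. Stop when $s=\pm n$, or after $Cn^2\log n$ generations. The bands left unfinished have total absolute width $\mathcal O(1/n)$. Let $f$ be the sum of the bands stopped at $s=n$.

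For fixed $x<0$, each band in $f$ has a first ancestor with $|x+s/n|\le1/n$. If this ancestor has generation $k$, its descendants $i$ generations later have absolute width at most $2^{-k-i}(i+1)/n$. They therefore all lie in one interval of $y$ of length $\mathcal O(2^{-k}/n)$. The numbers $2^{-k}$ sum to at most 1 over these ancestors, so $f=0$ outside length $\mathcal O(1/n)$.

For $x>0$, the same argument removes the bands stopped at $-n$, so $f=g$ outside length $\mathcal O(1/n)$. By the construction in part 1 of Theorem 1, each band costs four neurons. Thus, for the wedge,
$$\delta^{-\omega(1)}\le W_g(\delta)\le\exp\big(\mathcal O(\delta^{-2}\log(1/\delta))\big).$$

### B. Limitations and Open Questions

- **The rate.** We do not obtain an explicit rate beyond all powers of $1/\delta$. Whether the true growth is exponential in a power of $1/\delta$ remains open.
- **Exact outputs.** As in Proposition 2 of [1], the output of the network itself must equal the target. Thresholding the output adds a second nonlinearity, and Theorem 1 does not apply to that model.
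- **The data distribution.** The lower bound extends at once to densities bounded below near the corner or the curved boundary. We make no claim about singular distributions.

## VIII. Conclusion

We have determined how far the conversion of a Manifoldron into a ReLU network can be flattened at polynomial cost. Two hidden layers suffice, with a width that does not depend on the exceptional measure $\delta$. With one hidden layer, a single corner forces a width that exceeds every power of $1/\delta$, even in the plane and with arbitrary weights.
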